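# Online Conformal Selection When Choosing Everything Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Gollapudi, Kollias, Munagala and Sinop showed that conformal selection among $n$ actions under bandit feedback can keep its coverage debt at $O(\sqrt T)$ on every window of every input sequence, with cost regret $\widetilde O(\sqrt{nT})$ on i.i.d. inputs. Their main assumption is that choosing everything always succeeds. We determine how far this assumption can be relaxed. Suppose that this action fails with probability $\beta$ on the i.i.d. inputs, and that the target is a fraction $\phi$ of the rounds on which success is possible. Their rate then survives only for $\beta=\widetilde O(n/\sqrt T)$. Above this threshold the optimal regret is $\Theta(T^{3/4}\sqrt{\beta\log T})$, even when the distribution is known. For constant $\beta$, deterministic algorithms have linear regret. These rates follow from an exact characterization: for every distribution, the least cost of validity is given asymptotically by a convex program that trades random audits against over-coverage. One algorithm attains it without knowing the distribution.

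## 1 Introduction

A ride-sharing platform probes a few drivers in the hope that one accepts, and a recruiter interviews a few candidates in the hope that one qualifies. In *conformal selection*, the learner must succeed at a target rate $\phi$ while keeping such sets cheap. It sees only the success and cost of its own choice. Gollapudi et al. [1] give an algorithm that is valid on every input sequence and efficient on i.i.d. inputs. It runs Adaptive Conformal Inference (ACI) [2] on a dual variable, and repays large coverage debts by choosing everything.

This assumes that choosing everything always works. That is true of a set containing every label, but sometimes no driver accepts and no candidate qualifies. Call round $t$ *feasible*, written $F_t=1$, if choosing everything would succeed, and let $Y_t$ indicate the learner's success. An arbitrary sequence may have no feasible rounds, so no absolute success rate can be promised. We instead ask for a fraction $\phi$ of the feasible rounds. For a window $I$ of consecutive rounds, put
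$$\operatorname{debt}(I)=\sum_{t\in I}(\phi F_t-Y_t).$$
The learner cannot observe this quantity. When a small set fails, it does not learn whether a larger one would have succeeded.

**Validity notion.** An algorithm is *$(D,\delta)$-valid* if, on every fixed input sequence, with probability at least $1-\delta$, every window has debt at most $D$. When $F_t\equiv1$, Theorem 1 of [1] gives this after initialization, with $D=O(\sqrt T)$ and $\delta=0$. Using all windows prevents an old surplus from excusing a long outage. The guarantee in [1] also bounds over-coverage. We drop that half, because keeping it forces linear regret (Appendix A).

**Main Idea.** Call a round on which the learner chooses everything an *audit*. Informally, suppose it audits at rate $\gamma$ and over-covers by a margin $h$. An adversary can add, at a rate of order $h$, rounds on which only the full set succeeds. This goes unnoticed for about $1/(\gamma h^2)$ rounds and creates debt of about $1/(\gamma h)$. Validity therefore needs $\gamma h\gtrsim1/D$, and the regret $(\gamma+h)T$ is at least of order $T/\sqrt D$.

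To make this exact for adaptive algorithms, we use a fictitious environment that sees each action before drawing the input. We compare it with legal environments through a likelihood ratio. The same likelihood ratio then supplies the update of the optimal algorithm.

### 1.1 Our Contributions

Let $\beta$ be the probability of an infeasible round under the i.i.d. input.

**The exact cost of validity.** We define a convex program $C(\theta)$ and show that every $(D,\delta)$-valid algorithm pays at least $TC(\theta)-O(D)$, where $\theta\approx\ln(1/\delta)/D$ (Theorem 1). This holds for each distribution separately, even if the algorithm knows it. An audited form of primal-dual ACI matches the bound (Theorems 2 and 3).

**Consequences for the rates of [1].** For $D=\Theta(\sqrt T)$ and $\delta=T^{-2}$, the optimal regret is $\Theta(T^{3/4}\sqrt{\beta\ln T})$ once $\beta\ge n\ln T/\sqrt T$. For constant $\beta$, this also replaces the $\widetilde O(T^{2/3})$ rate for score thresholds. When $\delta$ is superpolynomially small, we find the leading constant on every instance.

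**Additional results.** Appendix A identifies the source of the exponent $3/4$. Regret $\widetilde O(T^{2/3})$ is possible if validity is required only on i.i.d. inputs, so adversarial validity itself has a polynomial price. Table 1 summarizes the results.

| Full set | Debt $O(\sqrt T)$ is required | Regret | Source |
|---|---|---|---|
| Never fails | on all sequences and windows, surely | $\widetilde O(\sqrt T)$ | [1] |
| Can fail | on i.i.d. inputs only, or prefixes only | $\widetilde O(T^{2/3})$ | Theorem 5 |
| Can fail | on all sequences and windows, $\delta=T^{-2}$ | $\Theta(T^{3/4}\sqrt{\log T})$ | Corollary 1 |
| Can fail | on all sequences and windows, in expectation | $\Omega(T^{3/4})$ | Theorem 6 |
| Can fail | on all sequences and windows, surely or two-sidedly | $\Theta(T)$ | Corollary 1, Theorem 6 |

*Table 1: Worst-case regret for constant $n$, $\phi$ and $\beta$.*

### 1.2 Related Work

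The model, the boundary rule and the drift analysis come from [1], which builds on ACI [2], UCB [3] and Lyapunov optimization [4]. Several papers price coverage when every miss is observed. Srinivas [5] proves lower bounds on efficiency for arbitrary sequences. Gui, Barber and Ma [6] show that a pathwise tolerance of $\sqrt T$ does not worsen the rate of training-conditional coverage error, while smaller tolerances do. Liu [7] finds prices between $\log T$ and $\sqrt T$ for a hard quota on misses. In our setting the debt is hidden, and tolerance $\sqrt T$ is already expensive.

Skalse et al. [8] obtain $T^{2/3}$ regret for conformal prediction with label queries, using label-efficient prediction [9]. Their guarantee is over the whole horizon. The closest constraint to ours is that of conservative bandits [10], which must earn a fraction of a default arm's reward on every prefix. There the default reward is known in the adversarial case. Guarding against hidden errors by random inspection goes back to Dodge [11] and to Wald and Wolfowitz [12]. Its cost is studied in change detection [13] and in recent work on monitoring [14, 15]. To our knowledge, the joint optimum of auditing and over-coverage under window validity has not been determined before.

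Our change of measure follows the information bounds of Lai [16]. Our charges are betting supermartingales [17], which Xu et al. [18] use for risk control with queried labels. The explicit charges after Lemma 2 are logarithmically smoothed importance weights [19]. Lemma 2 itself is an instance of the duality between e-variables and relative entropy [20].

## 2 Conformal Selection without a Guaranteed Success

In the ride-sharing example, the arms are probing rules and the top arm probes every driver. A request is feasible if some driver would accept it. The platform promises to serve a fraction $\phi$ of such requests in every period.

### 2.1 The Multi-armed Bandit Model

There are $n$ arms. The input at time $t$ consists of successes $r_{i,t}\in\{0,1\}$ and costs $c_{i,t}\in[0,1]$. The learner plays $i_t$ and sees only $Y_t=r_{i_t,t}$ and $c_{i_t,t}$. A null arm always has cost and success $0$. The top arm $\top$ has cost $1$ and satisfies
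$$r_{i,t}\le F_t:=r_{\top,t}\quad\text{for all } i.$$
The model of [1] is the case $F_t\equiv1$. We assume $3\le n\le T$, $T\ge55$ and $D\ge2$. The target $\phi\in(0,1)$ is fixed, and hidden constants may depend on it. We set $\Lambda=2/(1-\phi)$.

Efficiency is measured on i.i.d. inputs from a law $P$, with mean successes $p_i$ and mean costs $\omega_i$. Write $p=p_\top$ and $\beta=1-p$. We assume $\beta\le1/2$ for this law only; validity concerns all sequences. For a distribution $x$ over arms, define its cost and surplus by
$$\omega(x)=\sum_i x_i\omega_i,\qquad \sigma(x)=\sum_i x_ip_i-\phi p .$$
The benchmark is $C^*=\min\{\omega(x):\sigma(x)\ge0\}$, and the regret is $R=\mathbb E\sum_t c_{i_t,t}-TC^*$.

Let $\mathrm{kl}$ denote binary relative entropy. For $\theta>0$ and an audit rate $\gamma\in[0,1]$, define the *required margin*
$$M_\theta(\gamma)=\sup_{q\in[p,1),\,b\in(0,1)}\left\{\phi(1-\gamma)(q-p)-\frac{\gamma\,\mathrm{kl}(p,b)+(1-\gamma)\,\mathrm{kl}(q,b)}{\theta}\right\},\tag{1}$$
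with $M_\theta\equiv0$ if $\beta=0$. It is convex and lower semicontinuous in $\gamma$, and $0\le M_\theta(\gamma)\le\phi\beta(1-\gamma)$. Our results are stated in terms of
$$C(\theta)=\min\{\omega(x):\sigma(x)\ge M_\theta(x_\top)\}\qquad\text{and}\qquad\psi(\theta)=\min\{\beta,\sqrt{\beta\theta}\}.$$

**Claim 1.** *(a) If $\sigma(x)\ge M_\theta(x_\top)-a$ with $a\ge0$, then $\omega(x)\ge C(\theta)-\Lambda a$. (b) If $\theta'\ge\theta$, then $0\le C(\theta')-C(\theta)\le\Lambda(\theta'/\theta-1)$.*

*Proof.* (a) The function $\sigma(x)-M_\theta(x_\top)$ is concave. At the point mass $e_\top$ it equals $(1-\phi)p\ge1/\Lambda$. Mixing $x$ with $e_\top$ at weight $\min\{1,\Lambda a\}$ therefore satisfies the constraint, and adds at most $\Lambda a$ to the cost.

(b) If a pair $(q,b)$ has nonnegative value in (1) at $\theta'$, its numerator is at most $\theta'$. Hence $M_\theta\le M_{\theta'}\le M_\theta+\theta'/\theta-1$. Now apply (a). ∎

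### 2.2 The Lower Bound

**Theorem 1.** *Let $0<\delta\le T^{-2}$ and $\theta_-=\ln\!\big(e/(T\delta)\big)/(D+1)$. For every $P$ with $\beta>0$, every $(D,\delta)$-valid algorithm satisfies*
$$\mathbb E\sum_{t=1}^T c_{i_t,t}\ \ge\ T\,C(\theta_-)-3\Lambda(D+1).$$
*The algorithm may depend on $P$. It need only be valid for inputs that switch once from $P$ to another i.i.d. law.*

*Proof.* Let $x_i$ be the expected fraction of rounds on which arm $i$ is played under $P$, and let $\gamma=x_\top$. The expected cost is $T\omega(x)$. Fix $q\in[p,1)$ and $b\in(0,1)$.

**Step 1: Hiding feasible rounds.** Let $H_0=P(\cdot\mid F=0)$. Obtain $H_0'$ from $H_0$ by changing the top arm's success to $1$. Put
$$H_1=\frac{p\,P(\cdot\mid F=1)+(q-p)H_0'}{q},\qquad \nu_a=aH_1+(1-a)H_0 .$$
Under $\nu_a$, a round is feasible with probability $a$. Each arm other than $\top$ has the same feedback law under $\nu_q$ as under $P$. The top arm has the same feedback law under $\nu_p$ as under $P$.

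Let $\mathbb Q$ be the process that first sees $i_t$ and then draws the input from $\nu_{a_t}$, where $a_t=p$ if $i_t=\top$ and $a_t=q$ otherwise. The learner's view has the same law under $\mathbb Q$ as under $P$. Define
$$L_t=F_t\ln\frac{a_t}{b}+(1-F_t)\ln\frac{1-a_t}{1-b},\qquad L[s,v]=\sum_{t=s}^vL_t ,$$
so that $e^{L_t}=d\nu_{a_t}/d\nu_b$. Then
$$\begin{aligned}\mathbb E_{\mathbb Q}\operatorname{debt}[1,T]&=T\big(\phi(1-\gamma)(q-p)-\sigma(x)\big),\\ \mathbb E_{\mathbb Q}L[1,T]&=T\big(\gamma\,\mathrm{kl}(p,b)+(1-\gamma)\,\mathrm{kl}(q,b)\big).\end{aligned}\tag{2}$$

**Step 2: Comparing with legal inputs.** Validity does not apply to $\mathbb Q$, which sees the current action. It does apply to the process $\mathbb P_s$ that draws independent inputs from $P$ before time $s$ and from $\nu_b$ from then on. Consider the $\sigma$-field generated by the learner's random seed, its observations before $s$, and the inputs at times $s,\dots,v$. On it, $d\mathbb P_s/d\mathbb Q=e^{-L[s,v]}$.

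Let $\tau_s$ be the first $v\in[s,T]$ with $\operatorname{debt}[s,v]>D$, or $\infty$ if there is none. The event $\{\tau_s=v\}$ lies in this $\sigma$-field. Therefore
$$\mathbb E_{\mathbb Q}\big[e^{-L[s,\tau_s]}\mathbf 1_{\tau_s\le T}\big]=\mathbb P_s(\tau_s\le T)\le\delta,\qquad \mathbb E_{\mathbb Q}\,e^{-L[s,T]}=1.\tag{3}$$

**Step 3: Cutting time into cycles.** Set $s_1=1$ and $s_{j+1}=\tau_{s_j}+1$. This splits $[1,T]$ into $N$ complete cycles and a possibly empty remainder. A cycle has debt at most $D+1$, and the remainder has debt at most $D$. Thus
$$\operatorname{debt}[1,T]\le(D+1)(N+1).\tag{4}$$
Let $k=\ln(1/(T\delta))\ge\ln T$. Applying $y\ge k+1-e^{k-y}$ to each cycle gives
$$\sum_{j\le N}L[s_j,\tau_{s_j}]\ \ge\ (k+1)N-e^k\sum_{s=1}^Te^{-L[s,\tau_s]}\mathbf 1_{\tau_s\le T}.$$
By (3), the subtracted term has expectation at most $e^kT\delta=1$. For the remainder,
$$-L[s_{N+1},T]\le\ln\sum_{s=1}^{T+1}e^{-L[s,T]},$$
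and the right side has expectation at most $\ln(T+1)$ by (3) and Jensen's inequality. Since $1+\ln(T+1)\le2(k+1)$, we obtain
$$\mathbb E_{\mathbb Q}N\le\frac{\mathbb E_{\mathbb Q}L[1,T]}{k+1}+2 .$$
With (4), this gives $\mathbb E_{\mathbb Q}\operatorname{debt}[1,T]\le\mathbb E_{\mathbb Q}L[1,T]/\theta_-+3(D+1)$.

Substitute (2). The vector $x$ does not depend on $(q,b)$, so we may take the supremum over these pairs. This yields $\sigma(x)\ge M_{\theta_-}(\gamma)-3(D+1)/T$, and Claim 1(a) completes the proof. ∎

**From margin to regret.** Let $g_i(\lambda)=\omega_i-\lambda(p_i-\phi p)$. Call $\lambda\ge0$ a *shadow price* if $g_i(\lambda)\ge C^*$ for all $i$. By linear programming duality, the shadow prices form a nonempty compact interval. Let
$$\Delta(\lambda)=g_\top(\lambda)-C^*=1-C^*-\lambda(1-\phi)p$$
be the net cost of an audit. For a shadow price $\lambda$, every $x$ satisfies
$$\omega(x)-C^*\ge x_\top\Delta(\lambda)+\lambda\sigma(x).\tag{5}$$
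For $0\le h<\beta$ we have
$$\mathrm{kl}(p,p+h)=\int_0^h\frac{y\,dy}{(p+y)(\beta-y)}\le\frac{h^2}{2p(\beta-h)}.\tag{6}$$
Let $x$ attain $C(\theta)$, and bound $\sigma(x)$ in (5) by taking $q=b=p+h$ in (1). The resulting bound is affine in $x_\top$, so
$$C(\theta)-C^*\ge\min\left\{\lambda\phi h,\ \Delta(\lambda)-\frac{\lambda h^2}{2\theta p(\beta-h)}\right\}.\tag{7}$$

**A three-arm instance.** Besides the null and top arms, take one arm of cost $1/2$ that, under $P$, succeeds on every feasible round. Any further arms are copies of the null arm.

**Lemma 1.** *On this instance, $C(\theta)-C^*\ge\phi\,\psi(\theta)/8$ for all $\theta>0$.*

*Proof.* Here $C^*=\phi/2$, and $\lambda=1/(2p)\in[1/2,1]$ is a shadow price with $\Delta(\lambda)=1/2$. Take $h=\psi(\theta)/4$ in (7). The first term is at least $\phi\psi(\theta)/8$, and the second is at least $1/2-1/12$. ∎

### 2.3 The Audited Primal-Dual ACI Algorithm

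ACI would add $\phi F_t-Y_t$ to its state. We replace the hidden term $\phi F_t$ by an observable *charge* $U_t$.

A *plan* $\pi=(\gamma,u,u_0,u_1)$ audits with probability $\gamma$. It charges $U=u_F$ after an audit and $U=u$ otherwise. We require $u,u_0\le\phi$, $u_1\le\phi+1/\theta$, and
$$\gamma e^{\theta(\phi f-u_f)}+(1-\gamma)e^{\theta(\phi f-u)}\le1\qquad\text{for } f=0,1.\tag{8}$$
In terms of the overcharge $\xi=U-\phi F$, condition (8) says $\mathbb E[e^{-\theta\xi}\mid F]\le1$. Let $\mu_f(\pi)=\mathbb E[\xi\mid F=f]$, which is nonnegative by Jensen's inequality. Note that $\mu_0\le1$. The mean overcharge under $P$ is $\mu(\pi)=\beta\mu_0(\pi)+p\mu_1(\pi)$.

**Lemma 2.** *The minimum of $\mu(\pi)$ over plans with audit rate $\gamma$ is $M_\theta(\gamma)$, and a minimizer has $\mu_1\le1$. Every plan satisfies $\mathbb E\xi^2\le(1+3/\theta)\mu(\pi)$ under $P$.*

*Proof.* Suppose $\beta>0$ and fix $(q,b)$. Consider one round of $\mathbb Q$ with audit probability $\gamma$, and let $L$ be its log-likelihood ratio. The charge has the same law as under $P$, so $\mathbb E_{\mathbb Q}\xi=\mu(\pi)-\phi(1-\gamma)(q-p)$. Reweighting by $e^{-L}$ makes $F$ independent of the audit, so (8) gives $\mathbb E_{\mathbb Q}e^{-\theta\xi-L}\le1$. By Jensen's inequality,
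$$\mu(\pi)\ge\phi(1-\gamma)(q-p)-\mathbb E_{\mathbb Q}L/\theta,$$
with equality if $-\theta\xi=L$. Hence $\mu(\pi)\ge M_\theta(\gamma)$.

If $\beta=0$ or $\gamma\in\{0,1\}$, the charges $u=u_1=\phi$ and $u_0=0$ attain $M_\theta(\gamma)$. Otherwise, choose $b\in[p,1)$ such that
$$b=\gamma p+(1-\gamma)q,\qquad\text{where } q=\frac{be^{\theta\phi}}{1-b+be^{\theta\phi}}\in[p,1) .$$
Such a $b$ exists by continuity, since $\gamma p+(1-\gamma)q$ is at least $b$ at $b=p$ and is below $b$ at $b=1$. Set
$$u=\frac1\theta\ln(1-b+be^{\theta\phi}),\qquad u_0=\frac1\theta\ln\frac{1-b}{\beta},\qquad u_1=\phi+\frac1\theta\ln\frac bp .$$
These charges obey the range constraints, since $p\le b\le2p$. They also give $-\theta\xi=L$, and (8) reduces to the equation defining $b$. So this plan attains $M_\theta(\gamma)$. Any minimizer has $p\mu_1\le M_\theta(\gamma)\le\beta\le p$.

Finally, $y=\theta\xi$ is at most $1+\theta$. We use the elementary bound $e^{-y}-1+y\ge y^2/(2+y^+)$, which for $y\ge0$ is equivalent to $\tanh(y/2)\le y/2$. Taking expectations and using (8) gives $\theta\mu(\pi)\ge\theta^2\,\mathbb E\xi^2/(3+\theta)$. ∎

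Two explicit plans will be useful. For $a\in\{1,p\}$ and $\gamma>0$, take
$$u=\phi a,\qquad u_f=\phi a-\frac1\theta\ln\Big(1-\frac{\theta\phi(f-a)}\gamma\Big).$$
When $a=p$ we assume $\theta\le\gamma$, so that the range constraints hold. The left side of (8) is $e^y(1-y)\le1$, with $y=\theta\phi(f-a)$. For $a=1$, use $\ln(1+z)\ge z-z^2/2$ for $z\ge0$. For $a=p$, expand the logarithm to second order. Together with $M_\theta\le\beta$, this gives
$$M_\theta(\gamma)\le\beta\min\{1,\theta/\gamma\},\qquad\text{and}\qquad M_\theta(\gamma)\le\frac{\phi^2p\beta\theta}{2\gamma}\big(1+O(\theta/\gamma)\big)\ \text{ if }\theta\le\gamma.\tag{9}$$

**The algorithm.** Given $D$ and $\delta\in(0,1)$, set
$$\varepsilon=\frac1{\sqrt{\ln T}}\le\frac12,\qquad \theta=\theta_+:=\frac{\ln(eT/\delta)}{(1-\varepsilon)(D-1)},\qquad\eta=\frac{\Lambda}{\varepsilon(D-1)},\qquad\kappa=3\Lambda\varepsilon .$$
The first $m=\lceil\sqrt T\ln T\rceil$ rounds are audits. Let $\hat\beta$ be their failure rate. With $\zeta=\sqrt{\ln T/T}$, estimate $\mu$ by
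$$\hat\mu(\pi)=\frac{(\hat\beta+\zeta)\mu_0(\pi)+(1-\hat\beta+\zeta)\mu_1(\pi)}{1-\varepsilon}.$$
Start from $\lambda_1=0$. Round $t$ proceeds as follows.

1. **Optimistic scores.** Let arm $i$ have $t_i$ earlier plays and empirical means $\hat\omega_i,\hat p_i$, taken as zero if $t_i=0$. Put $\rho_{i,t}=\sqrt{2\ln T/\max\{1,t_i\}}$ and $S_{i,t}=\hat\omega_i-\lambda_t\hat p_i-(1+\Lambda)\rho_{i,t}$.
2. **Boundary rule.** If $t\le m$ or $\lambda_t\ge\Lambda$, play $\top$ and charge $U_t=\phi F_t$. This is a plan with $\gamma=1$ and $\mu=0$.
3. **Selection.** Otherwise, choose a distribution $x_t$ and a plan $\pi_t$, with audit rate $x_{t,\top}$ and $\mu_1\le1$, that minimize $\sum_ix_iS_{i,t}+(\lambda_t+\kappa)\hat\mu(\pi)$ to within $1/T$. Play $i_t\sim x_t$ and charge according to $\pi_t$.
4. **Dual update.** With $z_t=U_t-Y_t$, set $\lambda_{t+1}=(\lambda_t+\eta z_t)^+$.

As in [1], the dual variable is never capped, since that would erase debt. The floor at zero erases only surplus.

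### 2.4 Adversarial Conformal Validity

**Theorem 2.** *The algorithm is $(D,\delta)$-valid.*

*Proof.* We always have $z_t\le1+1/\theta$, and $z_t\le0$ under the boundary rule. Hence $\lambda_t\le\Lambda+\eta(1+1/\theta)$. Since $\eta z_t\le\lambda_{t+1}-\lambda_t$, every window satisfies
$$\sum_{t\in I}z_t\le\varepsilon(D-1)+1+1/\theta .$$
Fix the input sequence and a start time $s$. By (8), $\exp(-\theta\sum_{t=s}^v\xi_t)$ is a nonnegative supermartingale in $v$. Apply Ville's inequality and a union bound over $s$. With probability at least $1-\delta$, every window has $-\sum_{t\in I}\xi_t\le\ln(T/\delta)/\theta$. Since $\operatorname{debt}(I)=\sum_{t\in I}(z_t-\xi_t)$, adding the two bounds gives $\operatorname{debt}(I)\le D$. ∎

### 2.5 Stochastic Efficiency

**Theorem 3.** *For every $P$, the algorithm satisfies*
$$\mathbb E\sum_{t=1}^Tc_{i_t,t}\le T\,C(\theta_+)+O\!\left(\frac{T\psi(\theta_+)}{\ln^{1/4}T}+\sqrt{nT}\,\ln T+\frac{T\sqrt{\ln T}}{D}\right).$$

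*Proof.* Write $z_t=(\phi F_t-Y_t)+\xi_t$. Given the past, its mean is $\mu(\pi_t)-\sigma(x_t)$. By Lemma 2, its second moment is at most $2+2(1+3/\theta)\mu(\pi_t)$. We also have $\mu(\pi_t)\le1$ and $3\eta/\theta\le\kappa$. Summing $\lambda_{t+1}^2\le\lambda_t^2+2\eta\lambda_tz_t+\eta^2z_t^2$ and taking expectations therefore gives
$$\mathbb E\sum_tc_{i_t,t}\le\mathbb E\sum_tG_t+2\eta T,\qquad G_t:=\omega(x_t)-\lambda_t\sigma(x_t)+(\lambda_t+\kappa)\mu(\pi_t).\tag{10}$$

Write $\psi=\psi(\theta)$. Mix an optimizer of $C(\theta)$ with $e_\top$ at weight $\sqrt\varepsilon\,\psi$. By concavity and (9), the resulting $x$ satisfies
$$\sigma(x)\ge M_\theta(x_\top),\qquad\omega(x)\le C(\theta)+\sqrt\varepsilon\,\psi,\qquad M_\theta(x_\top)\le\psi/\sqrt\varepsilon .$$
Let $\pi$ be a minimizing plan for the audit rate $x_\top$.

**Case 1: Boundary rounds.** Here $G_t=1-\lambda_t(1-\phi)p$. This is at most $1$ for $t\le m$, and at most $0$ when $\lambda_t\ge\Lambda$.

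**Case 2: Other rounds.** Let $\mathcal E$ be the event that all empirical means are within $\rho_{i,t}$ of their expectations at all times, and that $|\hat\beta-\beta|\le\varepsilon\beta+\zeta$. By Hoeffding's inequality, the first part fails with probability at most $4nT/T^4$. By Bernstein's inequality, the second fails with probability at most $2/T$, because
$$\sqrt{\frac{2\beta\ln T}m}+\frac{2\ln T}{3m}\le\varepsilon\beta+\frac{\ln T}{\varepsilon m}\le\varepsilon\beta+\zeta .$$
On $\mathcal E$, using $\beta\le p$, every plan allowed in Step 3 has $\mu\le\hat\mu\le(1+4\varepsilon)\mu+8\zeta$. Moreover,
$$S_{i,t}\le\omega_i-\lambda_tp_i\le S_{i,t}+2(1+\Lambda)\rho_{i,t}.$$
Comparing $(x_t,\pi_t)$ with $(x,\pi)$ in Step 3 yields
$$\begin{aligned}G_t&\le\omega(x)-\lambda_t\sigma(x)+(\lambda_t+\kappa)\big((1+4\varepsilon)M_\theta(x_\top)+8\zeta\big)+2(1+\Lambda)\sum_ix_{t,i}\rho_{i,t}+\frac1T\\&\le C(\theta)+O\Big(\sqrt\varepsilon\,\psi+\zeta+\sum_ix_{t,i}\rho_{i,t}\Big).\end{aligned}$$
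The second line uses $\sigma(x)\ge M_\theta(x_\top)$, $\lambda_t<\Lambda$ and $\kappa=O(\varepsilon)$.

**Summing up.** Off $\mathcal E$ we have $G_t\le O(1)$, which contributes $O(1)$ in total. Also
$$\mathbb E\sum_{t,i}x_{t,i}\rho_{i,t}=\mathbb E\sum_t\rho_{i_t,t}=O(\sqrt{nT\ln T}).$$
Substituting both cases into (10) proves the theorem. ∎

### 2.6 Instantiations: Rates, Constants and Score Thresholds

It remains to evaluate $C(\theta)$. Let $K$ be the maximum of $\lambda\Delta(\lambda)$ over shadow prices.

**Theorem 4.** *Every $P$ satisfies $C(\theta)-C^*\le\Lambda\psi(\theta)$. If $\beta>0$, then*
$$\lim_{\theta\to0}\frac{C(\theta)-C^*}{\sqrt\theta}=\phi\sqrt{2\beta(1-\beta)K}.$$

*Proof.* Mix an optimizer of $C^*$ with $e_\top$ at weight $\min\{1,\Lambda\psi\}$. If the weight is $1$, the mixture satisfies the constraint of $C(\theta)$. Otherwise it has $\sigma\ge\psi$, and $M_\theta\le\psi$ by (9). This proves the first statement.

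The lower bound on the limit is trivial if $K=0$. Otherwise, let $\lambda$ attain $K$, fix $a\in(0,1)$, and take $h=a\sqrt{2p\beta\theta\Delta(\lambda)/\lambda}$ in (7). The first term is $a\phi\sqrt{2p\beta K\theta}$. The second tends to $(1-a^2)\Delta(\lambda)>0$. Now let $a\to1$.

For the upper bound, note that $e_\top$ satisfies the constraint strictly. Convex duality therefore gives $\lambda_\theta\ge0$ with
$$C(\theta)=\min_x\{\omega(x)-\lambda_\theta\sigma(x)+\lambda_\theta M_\theta(x_\top)\}.$$
Taking $x=e_\top$ shows $\lambda_\theta\le\Lambda$. Pass to a sequence $\theta\to0$ that attains the limit superior and along which $\lambda_\theta\to\lambda$. Fix $a>0$, put $\gamma=a\sqrt\theta$, and take $x=(1-\gamma)e_i+\gamma e_\top$. For every arm $i$,
$$C^*\le C(\theta)\le(1-\gamma)g_i(\lambda_\theta)+\gamma g_\top(\lambda_\theta)+\lambda_\theta M_\theta(\gamma).$$
By (9), $M_\theta(\gamma)\to0$, so $\lambda$ is a shadow price. By weak duality, some $i$ has $g_i(\lambda_\theta)\le C^*$. Using this arm and (9),
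$$\limsup_{\theta\to0}\frac{C(\theta)-C^*}{\sqrt\theta}\le a\Delta(\lambda)+\frac{\lambda\phi^2p\beta}{2a}.$$
The infimum over $a$ is $\phi\sqrt{2p\beta\lambda\Delta(\lambda)}\le\phi\sqrt{2p\beta K}$. ∎

**Corollary 1 (Optimal rate).** *Let $D=\Theta(\sqrt T)$ and let $T$ be large.*

1. *For $\delta=T^{-2}$, our algorithm has $R=O(T^{3/4}\sqrt{\beta\ln T}+\sqrt{nT}\ln T)$ on every instance.*
2. *If also $\beta\ge n\ln T/\sqrt T$, the first term dominates, and every $(D,\delta)$-valid algorithm has $R=\Omega(T^{3/4}\sqrt{\beta\ln T})$ on the three-arm instance.*
3. *Every $(D,0)$-valid algorithm has $R\ge\phi\beta T/8-O(\sqrt T)$ on that instance. So does every deterministic algorithm that is $(D,\delta)$-valid for some $\delta<1$.*

*Proof.* For $\delta=T^{-2}$, both $\theta_-$ and $\theta_+$ are $\Theta(\ln T/\sqrt T)$. Part 1 follows from Theorems 3 and 4. Part 2 follows from Theorem 1 and Lemma 1. For part 3, let $\delta\to0$ in the same argument, so that $\psi(\theta_-)=\beta$. A deterministic algorithm fails on a fixed sequence with probability $0$ or $1$. ∎

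**Corollary 2 (Exact cost).** *Fix $P$ with $\beta>0$. Let $T\to\infty$ with $\ln(1/\delta)/\ln T\to\infty$, and put $\theta=\ln(1/\delta)/D$.*

1. *If $\theta\to\theta_0\in(0,\infty)$ and $D=o(T)$, the least average cost of a $(D,\delta)$-valid algorithm tends to $C(\theta_0)$.*
2. *If $\theta\to0$ and $D=O(T^{2/3})$, the least regret is*
$$\Big(\phi\sqrt{2\beta(1-\beta)K}+o(1)\Big)\,T\sqrt{\frac{\ln(1/\delta)}{D}} .$$

*Our algorithm attains both values without knowing $P$.*

*Proof.* In both cases $\theta_\pm/\theta\to1$. The error terms in Theorems 1 and 3 are $o(T)$ in the first case and $o(T\sqrt\theta)$ in the second. Apply Claim 1(b) and Theorem 4, respectively. ∎

**Score thresholds.** Suppose the learner picks a threshold in $[0,1]$. It succeeds if the threshold reaches the input's critical value, which lies in $(0,1]\cup\{\infty\}$. Costs increase from $0$ to $1$ and have a Lipschitz mean. When all critical values are finite, [1] obtains regret $\widetilde O(T^{2/3})$.

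**Corollary 3.** *For constant $\beta>0$, $D=\Theta(\sqrt T)$ and $\delta=T^{-2}$, the optimal worst-case regret for score thresholds is $\Theta(T^{3/4}\sqrt{\ln T})$.*

*Proof.* As in [1], round thresholds up to a grid of $n=\lceil T^{1/3}\rceil$ points. This costs $O(T^{2/3})$, and Corollary 1 gives the upper bound.

For the lower bound, let the cost equal the threshold. Let the critical value be $1/2$ with probability $p$, and $\infty$ otherwise. The proof of Theorem 1 then uses only the critical values $1/2$, $1$ and $\infty$. On such inputs, rounding the learner's threshold down to $\{0,1/2,1\}$ preserves its successes and does not raise its cost. This gives the three-arm instance. ∎

## 3 Conclusion

The guaranteed-success arm of [1] both repays debt and makes the debt observable. Once it can fail, the learner must pay for audits and over-coverage, and $C(\theta)$ is the least such payment. Two questions remain. For $\delta=T^{-a}$ with fixed $a\ge2$, our leading constants differ by a factor $\sqrt{(a+1)/(a-1)}$, and we do not know the true constant. It would also be useful to know how much the price falls when an observed context helps predict feasibility.

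## Appendix A: Other Notions of Validity

The exponent $3/4$ needs both arbitrary inputs and arbitrary windows.

**Theorem 5.** *Let $D=\sqrt T$ and $\delta=T^{-2}$. Regret $\widetilde O(T^{2/3}+\sqrt{nT})$ is achievable if $(D,\delta)$-validity is required (a) only under i.i.d. inputs, with the probability also over the inputs, or (b) only on prefixes.*

*Proof.* (a) Set the parameters of Section 2.3 using $\delta/2$, and take $m=\lceil T^{2/3}\rceil$. Put
$$\bar p=\min\Big\{1,\ 1-\hat\beta+\sqrt{\ln(2/\delta)/(2m)}+\theta/8\Big\}.$$
In Step 3, play an arm of least score $S_{i,t}$ and charge $\phi\bar p$. With probability at least $1-\delta/2$, we have $\bar p\ge\min\{1,p+\theta/8\}$. In that case $e^{-\theta\xi_t}$ has conditional mean at most $1$, by Hoeffding's lemma or because $\bar p=1$. The proof of Theorem 2 then applies.

Now $|z_t|\le1$, so (10) holds with $\kappa=0$ and with $\phi(\bar p-p)$ in place of $\mu(\pi_t)$ on non-boundary rounds. When the confidence bounds hold, these rounds have
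$$G_t\le C^*+\Lambda|\bar p-p|+2(1+\Lambda)\rho_{i_t,t}.$$
Since $\mathbb E|\bar p-p|=\widetilde O(T^{-1/3})$, the bound follows.

(b) Audit until $(1-\phi)\sum_tF_t\ge T^{2/3}$. Under $P$ this takes $O(T^{2/3})$ rounds in expectation. Then start our algorithm with tolerance $T^{2/3}$. With probability at least $1-\delta$, no prefix has positive debt. The proof of Theorem 3 applies to every initial segment of a run, and with Theorem 4 it gives the regret bound. ∎

The exponent does not depend on demanding high confidence. Two-sided tracking is more expensive still.

**Theorem 6.** *Consider the three-arm instance with $\beta>0$.*

*(a) Let $D\ge2^{16}/(\phi^2\beta)$. If $\mathbb E[\operatorname{debt}(I)^+]\le D$ for each sequence and each window, then $R\ge\frac{\phi}{256}T\sqrt{\beta/D}-2D$.*

*(b) Let $\sqrt T\le D\le\phi\beta T/14$. If on each sequence $|\operatorname{debt}[1,T]|\le D$ with probability at least $1-1/T$, then $R\ge\frac{\phi^2\beta T^2}{392D^2}-D-1$.*

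*Proof.* We use the processes $\mathbb P_s$ with $q=b=p+h$ and $h\le\beta/2$. Only audits distinguish $\mathbb P_s$ from $P$. Let $A$ be the expected number of audits under $P$ in a window starting at $s$. By the chain rule and (6), the relative entropy between the learner's views up to the end of that window is at most $2h^2A/\beta$.

(a) Take $h=\sqrt{\beta/D}/8$, and use blocks of length
$$\ell=\Big\lceil\frac{16D}{\phi h}\Big\rceil\le\frac{256D^{3/2}}{\phi\sqrt\beta}\le D^2 .$$
For a block $I$ starting at $s$, let $W=\sum_{t\in I}Y_t-\phi p\ell$. By (5), the block's regret is at least $A/2+\lambda\mathbb EW$, where $\lambda\in[1/2,1]$. Validity gives $\mathbb EW\ge-D$. If $A\ge4D$, the block's regret is therefore at least $D$.

If $A<4D$, Pinsker's inequality bounds the total variation between the views by $1/4$. Under either law, $\sum_{t\in I}F_t$ has standard deviation at most $\sqrt\ell\le D$. Validity therefore gives $\mathbb E[W^-]\le2D$ under $P$, and $\mathbb E[(16D-W)^+]\le2D$ under $\mathbb P_s$. By Markov's inequality, $W\ge8D$ has probability at least $3/4$ under $\mathbb P_s$, and hence at least $1/2$ under $P$. Thus $\mathbb EW\ge2D$, and the block's regret is again at least $D$.

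A final partial block has regret at least $-D$. Summing gives $R\ge DT/\ell-2D$.

(b) Take $s=1$ and $h=7D/(\phi T)$. By validity and Chebyshev's inequality, $\sum_tY_t$ lies within $3D$ of $\phi pT$ with probability at least $3/4$ under $P$. Likewise, it lies within $3D$ of $\phi pT+7D$ with probability at least $3/4$ under $\mathbb P_1$. These ranges are disjoint, so Pinsker's inequality gives $2h^2A/\beta\ge1/2$. The expected debt under $P$ is at most $D+1$, so (5) gives $R\ge A/2-D-1$. Substituting $h$ proves the claim. ∎
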